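# Truthful Surveys of Correlated Respondents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to pay survey respondents so that their answers form an independent sample of the population, when the surveyor has no prior and few trusted opinions. Lambert and Shoham solved this problem for Nash equilibria and distributions with a positive density on an interval. For any infinite standard Borel space of opinions, we give a budget-balanced, anonymous mechanism that needs one trusted opinion and works for every distribution. In the game defined by the true distribution, the Nash equilibrium is unique, and in every *correlated* equilibrium the reports, listed in random order, are exactly an independent sample. With $n$ respondents, $t<n$ trusted opinions and payments in $[-1,1]$, this holds in every $\varepsilon$-correlated equilibrium up to $\lceil n/t\rceil\varepsilon$ in total variation, and no factor below $n/t$ is possible. We also determine what anonymous mechanisms can achieve on finite spaces.

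## 1 Introduction

Confidence intervals and hypothesis tests usually treat the answers to a survey as independent draws from the population. When respondents are paid and act strategically, both parts of this assumption are in doubt. Answers may follow the wrong distribution, and respondents who read the same news or visit the same forum may give dependent answers. This paper designs payments that rule out both failures.

The peer-prediction method of Miller et al. [1] and the truth serum of Prelec [2] make honesty an equilibrium under a common prior. Lambert and Shoham [3] dispense with the prior. Their main result is that one trusted opinion suffices for a budget-balanced, anonymous mechanism whose Nash equilibria all yield true samples. Opinions must have a positive density on a closed interval, which excludes counts and scales on which many people choose an endpoint. Independence is not enforced by the payments: it comes from the definition of Nash equilibrium. Once respondents see correlated signals, the mechanism has equilibria in which all answers are determined by two random numbers (see Section 4).

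Later work treats richer data. Wei et al. [4] elicit samples with estimates of $f$-divergences. Clinton et al. [5] use a Cramér–von Mises statistic, under which honesty is an exact equilibrium with a known prior and an approximate one without. These results do not determine the law of the reports in all equilibria. Frongillo et al. [6] study location games whose pure and symmetric equilibria approach a finitely supported target as the number of players grows, and Chatterjee et al. [7] obtain uniform bits from equilibria that resist coalitions. For correlated equilibria [8] there is an obstacle. Rudov et al. [9] show that, in a finite game, a regular Nash equilibrium in which three or more players randomize is never an extreme correlated equilibrium, and hence never the only one.

We show that this obstacle disappears when there are infinitely many possible opinions. Our main result, Theorem 2, keeps the conclusions of [3, Theorem 3] and strengthens it in three ways. It covers every distribution on every infinite standard Borel space, atoms included. It makes the shuffled reports an exact independent sample in every correlated equilibrium. Finally, it bounds the total variation error of approximate equilibria, with a constant that is optimal for one trusted opinion. As in the proofs of [3], respondents are risk-neutral and expected payments are computed under the true distribution.

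Several ingredients are borrowed. From [3] we take the use of a zero-sum game in which an honest agent always breaks even. Letting one player bet on a set to constrain the distribution of another goes back at least to Althöfer [10]. Outbidding all opponents is the integer game of Maskin [11], and replacing coordinates one at a time is the hybrid argument [12]. Our contribution is a payment rule that combines these ideas while asking only for an opinion and remaining anonymous, balanced and fair to honest agents under every distribution.

Section 2 sets up the model. Section 3 treats distributions known to the surveyor. Section 4 gives the survey mechanism, the lower bound, continuous variants and the results for finite spaces, and Section 5 lists open questions.

## 2 Model

Opinions belong to a standard Borel space $X$ with at least two points, such as an interval, $\mathbb N$, $\mathbb R^d$ or the set of finite texts. The population distribution $F$ is an arbitrary probability measure on $X$, unknown to the surveyor. We write $F^m$ for the law of $m$ independent draws from $F$, $\mathcal L(\cdot)$ for the law of a random variable, and $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$ for total variation distance.

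A survey mechanism has $n\ge2$ agents, $t\ge1$ trusted individuals and a bounded Borel payment function $\Pi:X^n\times X^t\to\mathbb R^n$. It runs as follows.

**Step 1.** The agents simultaneously submit reports $r=(r_1,\dots,r_n)\in X^n$.

**Step 2.** The surveyor obtains trusted opinions $z=(z_1,\dots,z_t)\sim F^t$, independent of $r$.

**Step 3.** Agent $i$ receives $\Pi_i(r;z)$.

Agents maximize expected payments, so each $F$ defines a game. A law $\mu$ on $X^n$ is an *$\varepsilon$-correlated equilibrium* if, for $r\sim\mu$, every agent $i$ and every Borel map $d:X\to X$,

$$\mathbb E\,\Pi_i(d(r_i),r_{-i};z)\le\mathbb E\,\Pi_i(r;z)+\varepsilon .$$

It is an *$\varepsilon$-Nash equilibrium* if it is also a product measure. We omit $\varepsilon$ when it is zero. If agents first observe arbitrary signals that are independent of $z$, the reports in any equilibrium form a correlated equilibrium.

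Let $\bar\mu$ be the law of the reports after a uniformly random permutation, and let $\bar\mu_m$ be its marginal on the first $m$ coordinates. A statistic that ignores the names of the agents has the same law under $\mu$ and $\bar\mu$.

The first four properties below come from [3].

**Budget-balance.** $\sum_i\Pi_i(r;z)=0$ for all $r$ and $z$.

**Anonymity.** Permuting the reports permutes the payments in the same way.

**Accuracy at $F$.** $F^n$ is a Nash equilibrium.

**Strong accuracy at $F$.** $F^n$ is the only Nash equilibrium.

**Joint accuracy at $F$.** The mechanism is accurate at $F$, and $\bar\mu=F^n$ for every correlated equilibrium $\mu$.

**Safety.** For every $F$, every $i$ and every fixed $r_{-i}$, we have $\mathbb E\,\Pi_i(r;z)=0$ when $(r_i,z)\sim F^{t+1}$.

An agent sampled at random produces a draw from $F$ simply by stating her opinion. As in [3], accuracy concerns the law of the reports, and does not require each report to be its author's own opinion.

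**Lemma 1.** *A budget-balanced, safe mechanism is accurate at every $F$. In each of its correlated equilibria, every agent has expected payment zero.*

*Proof.* Suppose that agent $i$ reports $x$ and the others draw independently from $F$. Each of the others expects zero by safety, so $i$ expects zero by budget-balance. This holds for all $x$, which gives accuracy. In a correlated equilibrium, averaging the constant deviations $d\equiv x$ over $x\sim F$ shows that every expected payment is nonnegative. These expected payments sum to zero. ∎

## 3 Generating independent random values

We begin with a surveyor who knows distributions $F_1,\dots,F_n$ and wants the agents to draw from them independently. The argument will be reused for surveys. Throughout this section $X$ is infinite.

### 3.1 Mechanism description

Fix distinct points $a_1,a_2,\dots$ of $X$. The *level* of $a_k$ is $k$, and every other point has level $1$. Fix also a countable algebra $\mathcal A$ that generates the Borel sets of $X^{n-1}$. Let $f_1,f_2,\dots$ list the indicator functions of the sets in $\mathcal A$, each one infinitely often. We call them *tests*.

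Given a finite list of points, let $k$ be its highest level and $D$ the number of entries at that level. Define the *weight* $e(x)$ to be $1/D$ if $x$ has level $k$, and $0$ otherwise. The weights of the entries sum to one, and neither $k$ nor $e$ depends on the order of the list.

The *audited generator mechanism* has three steps.

**Step 1.** Each agent $i$ submits $r_i\in X$.

**Step 2.** The surveyor independently draws $z_i\sim F_i$ for $1\le i\le n$, and computes $k$ and $e$ from the list $(r,z)$.

**Step 3.** With $x^j=(z_1,\dots,z_j,r_{j+1},\dots,r_n)$, agent $i$ receives

$$\Pi_i=\sum_{j=1}^n(T_{ij}-T_{ji}),\qquad T_{ij}=\big[e(r_i)-e(z_i)\big]\big[f_k(x^{j-1}_{-i})-f_k(x^j_{-i})\big].$$

Paying the expectation over $z$ instead gives an equivalent deterministic mechanism.

**Theorem 1.** *For infinite $X$, any $n\ge2$ and any $F_1,\dots,F_n$, the audited generator mechanism has these properties:*

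1. *It is budget-balanced, with payments in $[-1,1]$.*
2. *Its only correlated equilibrium is $F_1\otimes\dots\otimes F_n$.*
3. *Every $\varepsilon$-correlated equilibrium $\mu$ satisfies $\|\mu-F_1\otimes\dots\otimes F_n\|\le2\varepsilon$.*

The proof uses the following lemma. In applications, $I$ is an agent's information, $P_k$ is her payment for reporting $a_k$, and $M$ is the highest level among the other entries.

**Lemma 2.** *Consider random variables $I$ in a measurable space, $Y,Y'\in X^{n-1}$, $M\in\mathbb N$ and $P_1,P_2,\ldots\in[-1,1]$. Suppose that $P_k=f_k(Y)-f_k(Y')$ whenever $k>M$. Then*

$$\sup_\kappa\mathbb E\,P_{\kappa(I)}\ge\|\mathcal L(I,Y)-\mathcal L(I,Y')\|,$$

*where $\kappa$ ranges over measurable maps into $\mathbb N$ that take finitely many values.*

*Proof.* Let $E=\bigcup_j B_j\times A_j$, where the $B_j$ form a finite measurable partition and $A_j\in\mathcal A$. Given $L$, choose $k_j>L$ with $f_{k_j}=\mathbb 1_{A_j}$, and put $\kappa=k_j$ on $B_j$. When $M\le L$ we have $P_{\kappa(I)}=\mathbb 1_E(I,Y)-\mathbb 1_E(I,Y')$. Hence

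$$\mathbb E\,P_{\kappa(I)}\ge\Pr[(I,Y)\in E]-\Pr[(I,Y')\in E]-2\Pr[M>L].$$

The last term vanishes as $L\to\infty$. The sets $E$ form an algebra that generates the product $\sigma$-algebra, so they approximate every measurable set under the sum of the two laws. Taking the supremum over $E$ proves the lemma. ∎

For $B\subseteq\{1,\dots,n\}$, let $R_B\mu$ be the law obtained from $\mu$ by redrawing each coordinate $j\in B$ independently from $F_j$. The operator $R_B$ does not increase total variation distance, and $R_BR_C=R_{B\cup C}$. The triangle inequality therefore gives

$$\|\mu-R_{B\cup C}\,\mu\|\le\|\mu-R_B\mu\|+\|\mu-R_C\mu\|.\tag{1}$$

*Proof of Theorem 1.* **Item 1.** Each $T_{ij}$ is received once and paid once, so the budget is balanced. We have $T_{ii}=0$, and by telescoping

$$\sum_jT_{ij}=\big[e(r_i)-e(z_i)\big]\big[f_k(r_{-i})-f_k(z_{-i})\big].\tag{2}$$

Since $|T_{ji}|\le e(r_j)+e(z_j)$, it follows that $|\Pi_i|\le\sum_j[e(r_j)+e(z_j)]=1$.

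**Item 3.** Let $u_i$ be agent $i$'s expected payment under $\mu$. If she reports $a_k$ and $k$ exceeds the levels of the other $2n-1$ entries, her report has weight one and all others have weight zero. By (2), she then receives $f_k(r_{-i})-f_k(z_{-i})$. Apply Lemma 2 with $I=r_i$, $Y=r_{-i}$ and $Y'=z_{-i}$. Writing $-i$ for the set of other agents, we get

$$\|\mu-R_{-i}\,\mu\|\le u_i+\varepsilon .$$

The $u_i$ sum to zero, so the two smallest, say $u_i$ and $u_j$, satisfy $u_i+u_j\le0$. The sets $-i$ and $-j$ cover all agents, and (1) gives the bound $2\varepsilon$.

**Item 2.** By item 3, it remains to show that the product is an equilibrium. Exchanging $r_i$ and $z_i$ preserves $k$ and $e$. For $j\ne i$, it negates the first factor of $T_{ij}$ and the second factor of $T_{ji}$, and it preserves their other factors. Thus it negates $\Pi_i$. An agent who draws from her own distribution therefore expects zero against any reports of the others. As in Lemma 1, budget-balance then shows that no unilateral deviation from the product is profitable. ∎

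### 3.2 Betting interpretation

A report is both an answer and a bid for the job of auditor. The highest bid names a test. The auditor bets that the other reports pass this test more often than genuine draws do. To divide the cost of the bet, the surveyor replaces the reports by genuine draws one at a time, and charges each agent for the change caused by her replacement.

An honest agent may win the job by accident. To cancel this effect, each agent has a double, $z_i$, whose bets she takes with the opposite sign. She breaks even if she is indistinguishable from her double. On the other hand, every test can be named at arbitrarily high levels. An agent who knows of a bias in the other reports, or of a dependence among the reports, can therefore profit from it. Since the agents' payments sum to zero and each of them can break even, no such opportunity survives in equilibrium.

Theorem 1 shows that the obstacle of [9] does not extend to games with countably many actions. This generator uses the names of the agents. When the $F_i$ coincide, the next section provides an anonymous one, since the surveyor can simulate trusted opinions.

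## 4 Mechanisms for jointly accurate surveys

We first check that the trusted-survey mechanism of [3] is not jointly accurate. Let $F$ be uniform on $[0,1]$. After averaging over trusted opinions, it pays agent $i$

$$\frac1{n-1}\sum_{j\ne i}\big[\operatorname{sgn}(r_j-r_i)+2r_i-2r_j\big].$$

For any fixed report of agent $i$, a summand has mean zero if $r_j$ is uniform. So every pairwise independent law with uniform marginals is a correlated equilibrium. One example is $r_i=U+iV \bmod 1$, with $U$ and $V$ independent and uniform. For $n\ge3$, the number $r_1-2r_2+r_3$ is then always an integer, and $\|\bar\mu-F^n\|=1$.

We now define the *audited survey mechanism*. Let $X$ be infinite and $1\le t\le n-1$. Compute $k$ and $e$ from the $n+t$ entries of $(r,z)$, as in Section 3.1. Given an ordering of the agents, write their reports in that order as $y_0,y_1,\dots,y_{n-1}$. For $1\le s\le t$, put

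$$g_s(x)=f_k(z_1,\dots,z_{s-1},x,y_{s+1},\dots,y_{n-1}),\qquad
\Delta_s=\det\begin{pmatrix}1&1&1\\ e(y_0)&e(y_s)&e(z_s)\\ g_s(y_0)&g_s(y_s)&g_s(z_s)\end{pmatrix}.$$

The payment $\Pi_i(r;z)$ is the average of $\sum_{s=1}^t\Delta_s$ over the $(n-1)!$ orderings that begin with agent $i$.

**Theorem 2.** *Let $X$ be an infinite standard Borel space, $n\ge2$ and $1\le t\le n-1$. The audited survey mechanism has these properties:*

1. *It is budget-balanced, anonymous and safe, with payments in $[-1,1]$.*
2. *It is strongly accurate and jointly accurate at every distribution $F$.*
3. *For every $F$, every $\varepsilon$-correlated equilibrium $\mu$ and every $m\le n$,*
$$\|\bar\mu_m-F^m\|\le\lceil m/t\rceil\,\varepsilon .$$

*Proof.* **Item 1.** Anonymity follows from the averaging over orderings. Permuting the three entries $y_0,y_s,z_s$ leaves $k$, $e$ and the function $g_s$ unchanged. Hence exchanging any two of them negates $\Delta_s$.

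Exchanging the agents in positions $0$ and $s$ pairs up the $n!$ orderings, so $\Delta_s$ sums to zero over them. This is budget-balance. If $(y_0,z)\sim F^{t+1}$ and the other reports are fixed, exchanging $y_0$ and $z_s$ preserves the joint law, so $\mathbb E\,\Delta_s=0$. This is safety.

For the range of the payments, let

$$Y=(y_1,\dots,y_{n-1}),\qquad Y'=(z_1,\dots,z_t,y_{t+1},\dots,y_{n-1}).$$

Expand each determinant along its second row. Since $g_s(z_s)=g_{s+1}(y_{s+1})$ for $s<t$, the coefficients of $e(y_0)$ telescope:

$$\begin{aligned}\sum_s\Delta_s={}&e(y_0)\big[f_k(Y)-f_k(Y')\big]+\sum_se(y_s)\big[g_s(z_s)-g_s(y_0)\big]\\&+\sum_se(z_s)\big[g_s(y_0)-g_s(y_s)\big].\end{aligned}\tag{3}$$

Every bracket lies in $[-1,1]$ and the weights sum to at most one, so $|\Pi_i|\le1$.

**Item 3.** Consider any $\varepsilon$-correlated equilibrium, and let $u_i$ be agent $i$'s expected payment. Order the other agents uniformly at random, independently of $(r,z)$. Let $P_k$ be the value of (3) when $i$ reports $a_k$, and let $M$ be the highest level in $(r_{-i},z)$. If $k>M$, then $P_k=f_k(Y)-f_k(Y')$. The deviation $r_i\mapsto a_{\kappa(r_i)}$ earns $\mathbb E\,P_{\kappa(r_i)}$, so Lemma 2 yields

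$$\|\mathcal L(r_i,Y)-\mathcal L(r_i,Y')\|\le u_i+\varepsilon .\tag{4}$$

By anonymity, every permutation of $\mu$ is an $\varepsilon$-correlated equilibrium. The defining inequalities are linear in the law, so $\bar\mu$ is one too. Under $\bar\mu$ all agents have the same expected payment, which must be zero.

Apply (4) to $\bar\mu$ and agent 1, and let $R_B$ redraw coordinates from $F$. Since $\bar\mu$ is exchangeable, the two laws in (4) are $\bar\mu$ and $R_{\{2,\dots,t+1\}}\bar\mu$. Using exchangeability again,

$$\|\bar\mu-R_B\bar\mu\|\le\varepsilon\qquad\text{for every }B\text{ with }|B|=t .$$

Cover $\{1,\dots,m\}$ by $\lceil m/t\rceil$ such sets, with union $C$. By (1), $\|\bar\mu-R_C\bar\mu\|\le\lceil m/t\rceil\varepsilon$. The first $m$ coordinates of $R_C\bar\mu$ have law $F^m$, which proves the bound.

**Item 2.** Lemma 1 gives accuracy, and item 3 with $\varepsilon=0$ gives joint accuracy. Let $G_1\otimes\dots\otimes G_n$ be a Nash equilibrium. By Lemma 1 every $u_i$ is zero, so $Y$ and $Y'$ have the same law by (4). Comparing first coordinates gives $\sum_{j\ne i}G_j=(n-1)F$ for every $i$. Summing over $i$ gives $\sum_jG_j=nF$, and hence $G_i=F$. ∎

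For example, an order-independent test of level $\alpha$ for independent samples has level at most $\alpha+\lceil n/t\rceil\varepsilon$ when run on the reports. As in [3], the equilibrium is not strict, and adding a constant makes all payments nonnegative.

Accuracy and safety hold for every $F$, and hence under any belief about $F$. The exclusion of other equilibria uses agents who can recognize a wrong distribution. Under a common prior, which the surveyor need not know, one such agent disciplines all the others.

**Corollary 1.** *In the setting of Theorem 2, let $F$ and the agents' signals be drawn from a common prior. Given $F$, let $z\sim F^t$ be independent of the signals. Assume that each signal includes an opinion which, given $F$, has law $F$ and is independent of the other agents' signals. If agent 1 knows $F$, then in every Bayes–Nash equilibrium the other reports, in random order, have conditional law $F^{n-1}$ given $F$, almost surely.*

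*Proof.* Each agent secures zero by stating her opinion, so all ex-ante expected payments are zero. Apply Lemma 2 to agent 1 with $I=F$. It gives $\mathcal L(F,Y)=\mathcal L(F,Y')$. Thus, almost surely, the conditional law of $Y$ is unchanged when its first $t$ coordinates are redrawn from $F$. This law is exchangeable, so it is unchanged when any $t$ coordinates are redrawn, and hence when all are. ∎

The next theorem shows that neither the factor in Theorem 2 nor the random ordering can be removed.

**Theorem 3.** *Consider an anonymous mechanism with $n$ agents and $t$ trusted opinions.*

1. *Suppose that it is budget-balanced, is accurate at every distribution and has payments in $[-1,1]$. For each $\varepsilon\in(0,1)$, some $F$ admits an $\varepsilon$-Nash equilibrium $\mu$ with $\|\bar\mu_m-F^m\|=1-(1-\varepsilon)^{m/t}$ for all $m\le n$.*
2. *Suppose that $n\ge3$, that it is accurate at $F$, and that there are three disjoint sets of positive $F$-measure. Then it has a correlated equilibrium other than $F^n$.*

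*Proof.* **Item 1.** Take points $a\ne b$. Let $F$ give probability $(1-\varepsilon)^{1/t}$ to $a$ and the rest to $b$, and let every agent report $a$. Anonymity and budget-balance make all payments zero, whatever $z$ is. By accuracy at the point mass on $a$, no deviation earns a positive payment when $z=(a,\dots,a)$. The other values of $z$ have total probability $\varepsilon$, so a deviation earns at most $\varepsilon$. The distance is $1-F(\{a\})^m$.

**Item 2.** Call the sets $B_1,B_2,B_3$, and put $\psi(r)=\det(\mathbb 1_{B_j}(r_l))_{j,l\le3}\in\{-1,0,1\}$. This function has mean zero under $F^n$ and is nonzero with positive probability. So $1+\psi$ is the density, relative to $F^n$, of a law $\mu\ne F^n$.

Fix $i$ and a deviation $d$, possibly the identity. Exchanging the reports of two agents in $\{1,2,3\}\setminus\{i\}$ negates $\psi$ and preserves $\Pi_i(d(r_i),r_{-i};z)$. This payment therefore has the same expectation under $\mu$ and $F^n$. Hence $\mu$ is a correlated equilibrium. ∎

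As $\varepsilon\to0$, the distance in item 1 is $(m/t+o(1))\varepsilon$. The constant $\lceil m/t\rceil$ is therefore exactly optimal whenever $t$ divides $m$, and in particular for every $m$ when $t=1$. For the whole sample, it is always within a factor two of optimal.

Integer games have a known drawback: best responses may fail to exist away from equilibrium [13]. We therefore give two variants with continuous payments. The first avoids this drawback and covers the whole setting of [3]. The second has a closed form and allows atoms.

Both use one trusted opinion $z$. Let $K(x,y;w)\in[-1,1]$ be a Borel function of $x,y\in X$ and $w\in X^{n-2}$, with $K(x,y;w)=-K(y,x;w)$. The *kernel mechanism* pays agent $i$ the average of

$$\tfrac13\big[K(y_0,y_1;w)+K(y_1,z;w)+K(z,y_0;w)\big],\qquad w=(y_2,\dots,y_{n-1}),\tag{5}$$

over the orderings that begin with $i$. Exchanging any two of $y_0,y_1,z$ negates (5). As in Theorem 2, the mechanism is thus budget-balanced, anonymous and safe. Up to scaling and ties, $K=\operatorname{sgn}(y-x)$ gives the mechanism of [3] with the empirical distribution of one trusted opinion.

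**Theorem 4.** *Let $n\ge2$ and $t=1$.*

1. *If $X$ is an infinite compact metric space, some continuous kernel mechanism is strongly and jointly accurate at every $F$ with full support.*
2. *If $X=\mathbb R^d$, the kernel mechanism with*
$$K(x,y)=\Phi(x-y),\qquad\Phi(v)=\int_0^{v_1}\exp(-s^2-v_2^2-\dots-v_d^2)\,ds,$$
*is strongly accurate at every $F$.*

Last, we consider finitely many opinions. The negative statements below do not assume budget-balance and hold for any number of trusted opinions.

**Theorem 5.** *Let $2\le|X|<\infty$ and $n\ge2$.*

1. *If $|X|$ is odd, some kernel mechanism is strongly accurate at every $F$ with full support.*
2. *If $|X|$ is even, no anonymous mechanism is strongly accurate at any $F$ with full support.*
3. *An anonymous mechanism that is accurate at every $F$ with full support is not strongly accurate at any $F$ without full support.*
4. *If $n\ge3$, no anonymous mechanism is jointly accurate at any $F$ with full support.*

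By Theorems 2 and 5, an anonymous mechanism that is strongly accurate at every distribution exists if and only if $X$ is infinite.

Some cases of Theorem 5 are known. For two players, item 2 is due to Kaplansky [14] in the zero-sum case and to Brandl and Brandt [15] in general. We extend the index argument of [15] to $n$ players. The case $|X|=2$ of item 2 follows from [16], and the two-player case of item 3 from [17]. Item 4 adapts the dimension count of [9]. Theorems 4 and 5 are proved after the references.

## 5 Conclusion

On an infinite opinion space, one trusted opinion is enough to make the shuffled answers an independent sample in every correlated equilibrium, whatever the population distribution. Further trusted opinions improve the guarantee for approximate equilibria at the rate $n/t$. On a finite scale, anonymous mechanisms that are accurate for all distributions can be strongly accurate only with full support and an odd number of answers.

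Three questions remain. We do not know whether continuous payments on $[0,1]$ can be jointly accurate at every distribution. The exact constant is open when $t$ does not divide $n$. Finally, our results on all equilibria assume a fixed $F$ or the information structure of Corollary 1, and we have not characterized the equilibria of agents whose beliefs about $F$ are inconsistent.

## References

1. Miller, N., Resnick, P., Zeckhauser, R.: Eliciting Informative Feedback: The Peer-Prediction Method. Management Science **51**(9) (2005) 1359–1373
2. Prelec, D.: A Bayesian Truth Serum for Subjective Data. Science **306**(5695) (2004) 462–466
3. Lambert, N., Shoham, Y.: Truthful Surveys. Workshop on Internet and Network Economics (2008)
4. Wei, J., Fu, Z., Liu, Y., Li, X., Yang, Z., Wang, Z.: Sample Elicitation. arXiv:1910.03155 (2019)
5. Clinton, A., Zeng, T., Chen, Y., Zhu, X., Kandasamy, K.: A Cramér–von Mises Approach to Incentivizing Truthful Data Sharing. NeurIPS (2025), arXiv:2506.07272
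6. Frongillo, R., Hsu, M., Monroe, M., Thilagar, A.: Equilibria in Large Position-Optimization Games. arXiv:2602.15225 (2026)
7. Chatterjee, K., Goharshady, A.K., Pourdamghani, A.: Probabilistic Smart Contracts: Secure Randomness on the Blockchain. arXiv:1902.07986 (2019)
8. Aumann, R.: Subjectivity and Correlation in Randomized Strategies. Journal of Mathematical Economics **1**(1) (1974) 67–96
9. Rudov, K., Sandomirskiy, F., Yariv, L.: Extreme Equilibria: The Benefits of Correlation. arXiv:2604.27258 (2026)
10. Althöfer, I.: On Sparse Approximations to Randomized Strategies and Convex Combinations. Linear Algebra and its Applications **199** (1994) 339–355
11. Maskin, E.: Nash Equilibrium and Welfare Optimality. Review of Economic Studies **66**(1) (1999) 23–38
12. Goldwasser, S., Micali, S.: Probabilistic Encryption. Journal of Computer and System Sciences **28**(2) (1984) 270–299
13. Jackson, M.: Implementation in Undominated Strategies: A Look at Bounded Mechanisms. Review of Economic Studies **59**(4) (1992) 757–775
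14. Kaplansky, I.: A Contribution to von Neumann's Theory of Games. Annals of Mathematics **46**(3) (1945) 474–479
15. Brandl, F., Brandt, F.: Equilibrium Play Without Mutual Knowledge of Rationality. arXiv:2607.17968 (2026)
16. Cheng, S.-F., Reeves, D., Vorobeychik, Y., Wellman, M.: Notes on Equilibria in Symmetric Games. Workshop on Game Theoretic and Decision Theoretic Agents (2004)
17. Norde, H.: Bimatrix Games Have Quasi-Strict Equilibria. Mathematical Programming **85** (1999) 35–49
18. Gretton, A., Borgwardt, K., Rasch, M., Schölkopf, B., Smola, A.: A Kernel Two-Sample Test. Journal of Machine Learning Research **13** (2012) 723–773
19. Nash, J.: Non-Cooperative Games. Annals of Mathematics **54**(2) (1951) 286–295

## Proof of Theorem 4

*Proof.* **Item 1.** Let $a$ be an accumulation point of $X$. Choose distinct points $a_k\ne a$ within distance $2^{-k}$ of $a$, and pairwise disjoint open balls around them that exclude $a$. Let $b_k:X\to[0,1/k]$ be continuous, vanish outside the $k$th ball, and satisfy $b_k(a_k)=1/k$.

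Give $X^{n-1}$ the sum metric. Take a countable, uniformly dense set of $1$-Lipschitz functions $X^{n-1}\to[0,1]$, and list it as $\varphi_1,\varphi_2,\dots$ with each member repeated infinitely often. Define

$$K(x,y;w)=\sum_kb_k(x)\varphi_k(y,w)-\sum_kb_k(y)\varphi_k(x,w).$$

Since the balls are disjoint, both series converge uniformly and take values in $[0,1]$. Thus $K$ is continuous, antisymmetric and bounded by one. The Lipschitz property gives

$$\big|K(a_k,y;w)-K(a,y;w)-\varphi_k(y,w)/k\big|\le2^{-k}.\tag{6}$$

Fix a correlated equilibrium, an agent $i$ and a Borel set $B\subseteq X$. Put

$$h(x)=\mathbb E[\mathbb 1_B(r_i)\Pi_i(x,r_{-i};z)],\qquad u(B)=\mathbb E[\mathbb 1_B(r_i)\Pi_i(r;z)].$$

The deviation that reports $x$ on $B$ and obeys elsewhere shows that $h(x)\le u(B)$. Safety gives $\int h\,dF=0$, so $u(B)\ge0$. Likewise $u(X\setminus B)\ge0$. These two numbers sum to zero by Lemma 1, so $u(B)=0$. Hence $h$ is continuous and nonpositive with $F$-mean zero. Since $F$ has full support, $h\equiv0$.

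Order the other agents at random, and write $Y=(y_1,w)$ and $Y'=(z,w)$. Substituting (5) and (6) into $h(a_k)-h(a)=0$ gives

$$\big|\mathbb E\big[\mathbb 1_B(r_i)(\varphi_k(Y)-\varphi_k(Y'))\big]\big|\le k\,2^{1-k}.$$

Each function occurs with arbitrarily large $k$, so the left side is zero. Lipschitz functions determine finite measures and $B$ is arbitrary. Therefore $\mathcal L(r_i,Y)=\mathcal L(r_i,Y')$ in every correlated equilibrium. This is (4) with right side zero, from which strong and joint accuracy follow as in Theorem 2.

**Item 2.** The function $\Phi$ is odd and $|\Phi|\le\sqrt\pi/2<1$, so $K$ is an admissible kernel. Let $G_1\otimes\dots\otimes G_n$ be a Nash equilibrium. Fix $i$, and put $H=\frac1{n-1}\sum_{j\ne i}G_j$ and $\nu=H-F$. Extend $K$ to measures by integration. Agent $i$'s expected payment for reporting $x$ is

$$h(x)=\tfrac13\big[K(x,\nu)+K(H,F)\big].\tag{7}$$

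Lemma 1 gives $h\le0$, and antisymmetry gives $\int h\,dF=\int h\,dH=0$. So $(F+H)$-almost every point maximizes the smooth function $h$ over $\mathbb R^d$. At such a point,

$$0=3\,\frac{\partial h}{\partial x_1}(x)=\int\exp(-|x-y|^2)\,d\nu(y).$$

Integrate against $\nu$ and use the Fourier transform of the Gaussian:

$$0=\iint\exp(-|x-y|^2)\,d\nu(y)\,d\nu(x)=(4\pi)^{-d/2}\int|\hat\nu(\xi)|^2\exp(-|\xi|^2/4)\,d\xi .$$

The double integral is the squared maximum mean discrepancy of [18]. It follows that $\hat\nu=0$, and so $H=F$. This holds for every $i$, so every $G_i$ equals $F$, as in Theorem 2. Accuracy follows from Lemma 1. ∎

## Proof of Theorem 5

*Proof.* Write $X=\{1,\dots,q\}$.

**Item 1.** Take $K(x,y)=\operatorname{sgn}(y-x)$. Accuracy follows from Lemma 1. In a Nash equilibrium, define $\nu$ and $h$ as in (7). Again $h\le0$ and $\int h\,dF=0$, so full support gives $h\equiv0$. For $x<q$,

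$$0=3\,[h(x)-h(x+1)]=\nu(x)+\nu(x+1).$$

Thus $\nu(x)=(-1)^{x-1}\nu(1)$. As $q$ is odd, $0=\sum_x\nu(x)=\nu(1)$. Hence $\nu=0$ for every agent, and every strategy equals $F$.

For items 2 and 3, fix an anonymous mechanism and a distribution $F$. Let $\Sigma\subset\mathbb R^q$ be the simplex and $V=\{v\in\mathbb R^q:\sum_xv_x=0\}$. Let $u(G_2,\dots,G_n)\in V$ be the vector of expected payments of the $q$ reports against $G_2,\dots,G_n$, shifted by a constant so that its coordinates sum to zero. The map $u$ is symmetric and extends multilinearly to vectors in $\mathbb R^q$. Define $A:V\to V$ by $Av=u(v,F,\dots,F)$.

**Item 2.** Suppose that $F$ has full support and $F^n$ is the only Nash equilibrium. Then $u(F,\dots,F)=0$. If $Av=0$ for some $v\ne0$, all agents are indifferent among all reports at $(F+\delta v,F,\dots,F)$. For small $\delta>0$ this is a second equilibrium. So $A$ is invertible.

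Let $p$ be Euclidean projection onto $\Sigma$, and define a continuous self-map of $\Sigma^2$ by

$$\Psi(G,H)=\big(p(G+u(H,\dots,H)),\ p(H+u(G,H,\dots,H))\big).$$

We have $p(G+v)=G$ exactly when $G$ maximizes $\langle v,\cdot\rangle$ on $\Sigma$. The fixed points of $\Psi$ therefore correspond to the equilibria $(G,H,\dots,H)$, and $(F,F)$ is the only one. Near this point the projections act as the identity. The derivative of $\mathrm{id}-\Psi$ there, on $V\times V$, is

$$-\begin{pmatrix}0&(n-1)A\\ A&(n-2)A\end{pmatrix},$$

with determinant $(1-n)^{q-1}(\det A)^2$. For even $q$ this is negative, so $\mathrm{id}-\Psi$ has Brouwer degree $-1$ at zero on the relative interior of $\Sigma^2$.

However, the straight-line homotopy from $\Psi$ to the constant map $(F,F)$ has no fixed point on the boundary. By homotopy invariance the degree is $+1$, a contradiction.

**Item 3.** The vector $u(F,\dots,F)$ is a polynomial in $F$, including its dependence through the trusted opinions. It vanishes when $F$ has full support, and hence for every $F$ by continuity.

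Let $F$ have support $S\ne X$, and suppose that $F^n$ is the only Nash equilibrium. Add a bonus $\eta>0$ to each report outside $S$. Every finite symmetric game has a symmetric equilibrium [19], so let $G_\eta$ be the common strategy in one. We have $G_\eta\ne F$, because against $F$ the reports with the bonus are strictly better. As $\eta\to0$, every limit point of $G_\eta$ gives an equilibrium of the original game. Hence $G_\eta\to F$.

Along a subsequence, $(G_\eta-F)/|G_\eta-F|$ converges to a unit vector $v\in V$ that is nonnegative outside $S$. For small $\eta$, each $x\in S$ is in the support of $G_\eta$ and earns no bonus. It therefore indexes a maximal coordinate of

$$u(G_\eta,\dots,G_\eta)=(n-1)A(G_\eta-F)+O(|G_\eta-F|^2).$$

Dividing by $|G_\eta-F|$ and passing to the limit shows that each $x\in S$ indexes a maximal coordinate of $Av$.

For small $\delta>0$ we have $F+\delta v\in\Sigma$. At the profile $(F+\delta v,F,\dots,F)$, agent 1 is indifferent among all reports. Every other agent faces the vector $\delta Av$, to which $F$ is a best response. This is a second equilibrium, a contradiction.

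**Item 4.** We may assume that $F^n$ is an equilibrium. The exchangeable signed measures $\rho$ on $X^n$ form a space of dimension $\binom{n+q-1}{n}\ge\binom{q+2}{3}$. Impose $\rho(X^n)=0$ and, for all $x\ne x'$,

$$\sum_{r_{-1}}\rho(x,r_{-1})\,\mathbb E_z\big[\Pi_1(x',r_{-1};z)-\Pi_1(x,r_{-1};z)\big]=0 .$$

These are $q(q-1)+1$ homogeneous linear equations. Since

$$\binom{q+2}{3}-q(q-1)-1=\frac{(q-1)(q^2-2q+6)}{6}>0,$$

they have a solution $\rho\ne0$. By anonymity, it satisfies the corresponding equations for every agent. As $F$ has full support, $\mu=F^n+\delta\rho$ is a probability measure for small $\delta>0$. Every deviation gains the same amount under $\mu$ as under $F^n$. Thus $\mu$ is a correlated equilibrium with $\bar\mu=\mu\ne F^n$. ∎
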